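# A Multiplier-Free Convergence Proof of the Outer Approximation Algorithm for Convex Mixed-Integer Nonlinear Programs with Partial Differentiability

Claude

*Autonomous unpublished manuscript*

**Abstract** We give an elementary proof of the theorem of Wei and Ali on outer approximation for convex mixed-integer nonlinear programs. As in their work, the functions are jointly convex and differentiable in the continuous variables, these variables range over a compact convex set, and feasible subproblems satisfy the Slater condition. We prove that, for arbitrary subgradients, the master program is equivalent to the original problem, and that the algorithm solves the problem in finitely many steps when the discrete set is finite. Feasible and infeasible subproblems are handled together by one estimate along a line segment. No multiplier rule, duality theorem or subdifferential calculus is used.

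**Keywords** Convex MINLP · Outer approximation · Slater condition · Finite convergence

**Mathematics Subject Classification** 90C11 · 90C25 · 90C30

## 1 Introduction

A convex mixed-integer nonlinear program (MINLP) becomes a convex program once its discrete variables are fixed. The outer approximation (OA) method solves such a subproblem, linearizes the functions at the solution, and asks a master program built from the linearizations for a new discrete assignment. The central step in its analysis is to show that no assignment is proposed twice.

Duran and Grossmann [1] proposed the method for problems that are linear in the discrete variables. Fletcher and Leyffer [2] and Bonami et al. [3] treated continuously differentiable convex functions. Wei and Ali [4] required differentiability only in the continuous variables and allowed arbitrary subgradients. Under a Slater condition, they proved equivalence with the master program [4, Theorem 3.5] and, for a finite discrete set, finite convergence [4, Theorem 3.6].

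The proofs known to us treat feasible and infeasible subproblems separately and rely on multipliers or duality for at least one of them. In [4], the Karush–Kuhn–Tucker (KKT) theorem is applied twice. The second application also needs the subdifferential of a sum of positive parts. The same tools appear in the nonsmooth extensions [5, 6], where the subgradients must be specially chosen, while Lubin et al. [7] use strong duality. The argument closest to ours is that of [2, Theorem 2], restated recently by Tamm and Kronqvist [8, Lemma 6], which excludes descent directions in a feasible subproblem. It starts from a constraint qualification such as Abadie's, which has to be derived from the Slater condition, and it leaves infeasible subproblems to a separate multiplier argument [2, Lemma 1].

In this paper, we prove both theorems of [4], under their original assumptions, from a single estimate that follows from the definition of the derivative. Its ingredients are classical. Tilting a direction toward a Slater point is the usual way of comparing constraint qualifications [9, 10]. The first-order decrease of constraint violation along a solution of the linearized constraints is familiar from sequential quadratic programming; see, for example, [11]. The final counting argument is that of [2]. Our contribution is to apply the tilt directly to the OA cuts, so that one calculation covers both kinds of subproblem and the optimality conditions drop out of the proof.

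## 2 Preliminaries

We write $[a]_+:=\max\{a,0\}$. Let $\psi:\mathbb R^n\times\mathbb R^p\to\mathbb R$ be convex. A *linearization* of $\psi$ at $(z,y)$ is an affine function $\ell$ such that

$$\ell\le\psi\quad\text{and}\quad \ell(z,y)=\psi(z,y).$$

Equivalently, $\ell(x',y')=\psi(z,y)+\langle C,x'-z\rangle+\langle D,y'-y\rangle$, where $(C,D)$ is a subgradient of $\psi$ at $(z,y)$. A finite convex function has a subgradient at every point [12, Theorem 23.4]; this serves only to ensure that the cuts can be formed.

Suppose that $\psi(\cdot,y)$ is differentiable. The function $(\psi-\ell)(\cdot,y)$ is nonnegative and vanishes at $z$, so its gradient at $z$ is zero. Hence, for each fixed $u\in\mathbb R^n$,

$$0\le(\psi-\ell)\big((1-t)z+tu,\;y\big)=o(t)\quad\text{as } t\downarrow0. \tag{1}$$

## 3 Main Results

In this section, we first determine what the cuts from one subproblem say about its own discrete assignment. We then deduce the reformulation and the convergence of the algorithm. The problem is

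$$\min_{x,y}\ f(x,y)\quad\text{s.t.}\quad g_i(x,y)\le0\ \ (i=1,\dots,m),\quad x\in X,\quad y\in Y. \tag{2}$$

For $y\in Y$, let $P(y)$ denote problem (2) with $y$ held fixed. The assumptions are those of [4].

**(A1)** *The set $X\subset\mathbb R^n$ is nonempty, compact and convex, $Y\subset\mathbb R^p$ is discrete, and $f,g_1,\dots,g_m:\mathbb R^n\times\mathbb R^p\to\mathbb R$ are convex and continuous.*

**(A2)** *For each $y\in Y$, the functions $f(\cdot,y)$ and $g_i(\cdot,y)$ are differentiable.*

**(A3)** *Whenever $P(y)$ is feasible, some $s\in X$ satisfies $g_i(s,y)<0$ for all $i$.*

Given $y\in Y$, the OA method solves the subproblem

$$\min_x\ \varphi(x)\quad\text{s.t.}\quad g_i(x,y)\le0\ \ (i\in J),\quad x\in X, \tag{3}$$

where $J$ and $\varphi$ are chosen as follows.

- If $P(y)$ is feasible, then $J:=\{1,\dots,m\}$ and $\varphi:=f(\cdot,y)$. Thus (3) is $P(y)$.
- If $P(y)$ is infeasible, then $J$ is any subset of $\{1,\dots,m\}$, possibly empty, whose constraints hold strictly at some point of $X$, and $\varphi:=\sum_{i\in\{1,\dots,m\}\setminus J}[g_i(\cdot,y)]_+$. Thus (3) is the feasibility problem $F(y)$ of [4].

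In both cases there is a point

$$s\in X\quad\text{with}\quad g_i(s,y)<0\ \text{ for all } i\in J. \tag{4}$$

The feasible set of (3) is therefore nonempty and compact, and (3) has an optimal solution.

The following theorem is the only analytic step.

**Theorem 3.1** *Assume (A1)–(A3). Let $y\in Y$, let $z$ solve (3), and let $\ell_0,\ell_1,\dots,\ell_m$ be any linearizations of $f,g_1,\dots,g_m$ at $(z,y)$. If $x\in X$ satisfies $\ell_i(x,y)\le0$ for $i=1,\dots,m$, then $P(y)$ is feasible and $\ell_0(x,y)\ge f(z,y)$.*

*Proof* We omit the fixed argument $y$ and write $g_0:=f$. Take $s$ from (4), fix $\varepsilon\in\,]0,1[$, and put

$$w_t:=(1-t)z+t\big((1-\varepsilon)x+\varepsilon s\big)\in X\qquad(0<t<1).$$

Each $\ell_i$ is affine, with $\ell_i(z)=g_i(z)$ and $\ell_i(s)\le g_i(s)$. Hence (1) gives

$$g_i(w_t)\le(1-t)g_i(z)+t(1-\varepsilon)\ell_i(x)+t\varepsilon g_i(s)+o(t),\qquad i=0,\dots,m. \tag{5}$$

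For $i\in J$, the first two terms on the right are nonpositive and $g_i(s)<0$. So $w_t$ is feasible for (3) when $t$ is small.

Let $\beta:=\ell_0(x)$ if $P(y)$ is feasible, and $\beta:=0$ otherwise. For small $t$,

$$\varphi(z)\le\varphi(w_t)\le(1-t)\varphi(z)+t(1-\varepsilon)\beta+t\varepsilon\varphi(s)+o(t). \tag{6}$$

The first inequality is the optimality of $z$. The second is (5) with $i=0$ if $P(y)$ is feasible. Otherwise, it follows by dropping the nonpositive term $t(1-\varepsilon)\ell_i(x)$ from (5), taking positive parts, and summing over $i\in\{1,\dots,m\}\setminus J$.

Subtract $(1-t)\varphi(z)$ in (6), divide by $t$, and let first $t\downarrow0$ and then $\varepsilon\downarrow0$. This yields $\varphi(z)\le\beta$. If $P(y)$ were infeasible, this would read $\varphi(z)\le0$, and $z$ would satisfy all constraints of $P(y)$, a contradiction. Thus $P(y)$ is feasible and $f(z)\le\ell_0(x)$. □

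*Remark 3.1* Theorem 3.1 contains both [4, Theorem 3.1], on feasible subproblems, and [4, Theorem 3.3], on infeasible ones. The tilt toward $s$ is needed because the segment from $z$ to $x$ may leave the feasible set at once, as a tangent to a disc does. The tilt gains a margin of order $t$ in the constraints, which absorbs the error $o(t)$.

We now form the master program. Let $K$ be an index set. For each $j\in K$, take $y_j\in Y$, a solution $x_j$ of (3) for $y=y_j$, and any linearizations $\ell_0^j,\dots,\ell_m^j$ of $f,g_1,\dots,g_m$ at $(x_j,y_j)$. Put $T:=\{j\in K: P(y_j)\text{ is feasible}\}$ and consider

$$MP(K)\quad\left\{\begin{aligned}\min_{x,y,\eta}\quad&\eta\\ \text{s.t.}\quad&\ell_0^j(x,y)\le\eta&&(j\in T),\\ &\ell_i^j(x,y)\le0&&(j\in K,\ i=1,\dots,m),\\ &x\in X,\ y\in Y.\end{aligned}\right.$$

This program has two properties.

**(a)** If $(x,y)$ is feasible for (2), then $(x,y,f(x,y))$ is feasible for $MP(K)$. Indeed, linearizations lie below their functions.

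**(b)** If $j\in K$ and $(x,y_j,\eta)$ is feasible for $MP(K)$, then $(x_j,y_j)$ is feasible for (2) and $\eta\ge f(x_j,y_j)$. Indeed, Theorem 3.1 gives $j\in T$, and then $\eta\ge\ell_0^j(x,y_j)\ge f(x_j,y_j)$.

The next result is [4, Theorem 3.5]. Optimal values are understood as infima, and $Y$ need not be finite.

**Theorem 3.2** *Assume (A1)–(A3), and suppose that $\{y_j:j\in K\}=Y$. Then (2) and $MP(K)$ have the same optimal value. If $(\bar x,\bar y)$ solves (2), then $(\bar x,\bar y,f(\bar x,\bar y))$ solves $MP(K)$.*

*Proof* By (a), the value of $MP(K)$ is at most that of (2). Every feasible point of $MP(K)$ has $y=y_j$ for some $j\in K$, so (b) gives the reverse inequality. The last assertion then follows from (a). □

The algorithm of [4] generates the cuts one assignment at a time.

**Algorithm 1** (Outer approximation for problem (2))

**Step 1.** Choose $y_1\in Y$ and set $k:=1$.

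**Step 2.** Find a solution $x_k$ of (3) for $y=y_k$, and choose any linearizations at $(x_k,y_k)$. With $\min\emptyset:=+\infty$, put

$$T_k:=\{j\le k:P(y_j)\text{ is feasible}\},\qquad UBD^k:=\min_{j\in T_k}f(x_j,y_j).$$

**Step 3.** Let $MP^k$ be $MP(\{1,\dots,k\})$ with the added constraint $\eta<UBD^k$. If $MP^k$ is infeasible, stop. Otherwise, let $y_{k+1}$ be the $y$-component of any feasible point of $MP^k$, increase $k$ by one, and go to Step 2.

*Remark 3.2* In [4], Step 3 takes an optimal point of $MP^k$, which is a special case of our rule. When $Y$ is finite, $T_k\neq\emptyset$ and $MP^k$ is feasible, such a point exists: minimize the continuous function $\max_{j\in T_k}\ell_0^j$ over the compact subset of $X\times Y$ defined by the constraint cuts. Allowing any feasible point also covers the case $T_k=\emptyset$, in which $\eta$ is not bounded below.

The last theorem gives [4, Theorem 3.6], including the case of an infeasible problem.

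**Theorem 3.3** *Assume (A1)–(A3), and let $Y$ be finite. Then Algorithm 1 stops at some iteration $k_0\le|Y|$. If (2) is infeasible, then $T_{k_0}=\emptyset$. If (2) is feasible, then there is $j_0\in T_{k_0}\subset T_{k_0-1}\cup\{k_0\}$ such that $(x_{j_0},y_{j_0})$ solves (2), and $UBD^{k_0}=f(x_{j_0},y_{j_0})$ is the optimal value.*

*Proof* If $(x,y_j,\eta)$ were feasible for $MP^k$ with $j\le k$, then (b) would give $j\in T_k$ and $\eta\ge f(x_j,y_j)\ge UBD^k$, which $MP^k$ forbids. Hence $y_1,y_2,\dots$ are distinct, and the algorithm stops at some $k_0\le|Y|$.

If (2) is infeasible, then so is every $P(y)$, and $T_{k_0}=\emptyset$. Otherwise, let $(x,y)$ be any feasible point of (2). By (a), the point $(x,y,f(x,y))$ is feasible for $MP(\{1,\dots,k_0\})$. Since $MP^{k_0}$ is infeasible, we must have $UBD^{k_0}\le f(x,y)$. Thus $T_{k_0}\ne\emptyset$, and any $j_0\in T_{k_0}$ attaining $UBD^{k_0}$ gives an optimal solution of (2). □

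## 4 Conclusions

Under the convexity, partial differentiability and Slater assumptions (A1)–(A3), we have derived the equivalence of the master program and, for a finite discrete set, the finite convergence of outer approximation from the single estimate (5). This estimate takes the place of the two applications of the KKT theorem in [4], together with the normal cones, subdifferential formulas and active index sets that accompany them. Differentiability in the continuous variables is used only in (1). Problems that lack it require specially chosen subgradients [5, 6] and are not covered here.

## References

1. Duran, M.A., Grossmann, I.E.: An outer-approximation algorithm for a class of mixed-integer nonlinear programs. Math. Program. **36**, 307–339 (1986)
2. Fletcher, R., Leyffer, S.: Solving mixed integer nonlinear programs by outer approximation. Math. Program. **66**, 327–349 (1994)
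3. Bonami, P., Biegler, L.T., Conn, A.R., Cornuéjols, G., Grossmann, I.E., Laird, C.D., Lee, J., Lodi, A., Margot, F., Sawaya, N., Wächter, A.: An algorithmic framework for convex mixed integer nonlinear programs. Discret. Optim. **5**(2), 186–204 (2008)
4. Wei, Z., Ali, M.M.: Outer approximation algorithm for one class of convex mixed-integer nonlinear programming problems with partial differentiability. J. Optim. Theory Appl. **167**, 644–652 (2015)
5. Wei, Z., Ali, M.M.: Convex mixed integer nonlinear programming problems and an outer approximation algorithm. arXiv:1502.06315 (2015)
6. Wei, Z., Liu, H.-Y., Zeng, B.: New outer approximation algorithms for nonsmooth convex MINLP problems. arXiv:2602.04122 (2026)
7. Lubin, M., Yamangil, E., Bent, R., Vielma, J.P.: Polyhedral approximation in mixed-integer convex optimization. arXiv:1607.03566 (2016)
8. Tamm, E., Kronqvist, J.: Separation, constraint qualifications, and cycling in outer approximation. arXiv:2606.26897 (2026)
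9. Arrow, K.J., Hurwicz, L., Uzawa, H.: Constraint qualifications in maximization problems. Nav. Res. Logist. Q. **8**, 175–191 (1961)
10. Mangasarian, O.L.: Nonlinear Programming. McGraw-Hill, New York (1969)
11. Burke, J.V.: A sequential quadratic programming method for potentially infeasible mathematical programs. J. Math. Anal. Appl. **139**, 319–351 (1989)
12. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
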